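\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate,natbib}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large\bf Generic short memory of beta ARFIMA and related models with bounded monotone feedback}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study time series whose linear predictor is an intercept plus a weighted sum of bounded increasing transforms of all past observations. The conditional law is smooth and stochastically increasing in the predictor. The weights are nonincreasing and $O(k^{-1-d})$, with $0<d<1/2$. No contraction condition is imposed. We prove that, outside a closed set of intercepts of Hausdorff dimension at most $1-2d$, the stationary solution is unique, its autocovariances are $O(k^{-1-d})$ and its partial sums have a Brownian limit. At an exceptional intercept, for every stationary solution and every $H<1/2+d$, some $L^p$ norm of the centered partial sums of the transformed observations fails to be $O(n^H)$. The result applies to $\beta$ARFIMA models with nonincreasing autoregressive weights and no covariates, once the lagged responses are rescaled into a compact subinterval of $(0,1)$. For almost every position of that subinterval the autocovariances have exact order $k^{-1-d}$, instead of the intended $k^{2d-1}$. For order $(0,d,0)$ and a non-exceptional parameter we also prove the asymptotic normality of a partial likelihood estimator.

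\vspace{.2cm}
\noindent\textbf{MSC subject classification:} 62M10 $\cdot$ 60G10 $\cdot$ 60F17 $\cdot$ 62F12.
\end{abstract}

\section{Introduction}

Rates and proportions recorded over time are often modeled by choosing a conditional distribution on $(0,1)$ and letting a transform of its mean follow a linear recursion. The approach goes back to \cite{Zeger1988} and to the GARMA models of \cite{Benjamin2003}, and its beta version is the $\beta$ARMA model of \cite{Rocha2009}. To describe long-range dependence, \cite{Pumi2019} replaced the ARMA filter by a fractional one. They called the result the $\beta$ARFIMA model.

Let $\F_t$ be the history up to time $t$. In the $\beta$ARFIMA model without covariates, $y_t$ given $\F_{t-1}$ has the beta law with parameters $\nu\mu_t$ and $\nu(1-\mu_t)$, and
\begin{equation}\label{barfima}
\eta_t=g(\mu_t)=\alpha+\sum_{j=1}^p\phi_j\,g(y_{t-j})+\sum_{k\ge1}c_kr_{t-k},\qquad r_t=g(y_t)-g(\mu_t).
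\end{equation}
Here $g$ is a link function, $\sum_{k\ge0}c_kz^k=(1-z)^{-d}\theta(z)$, and $\theta$ is the moving average polynomial. The derivation of \eqref{barfima} treats $r_t$ as a martingale difference. If it were one, with constant finite variance, $g(y_t)$ would have autocovariances of order $k^{2d-1}$. For a nonlinear link, however, $\E(r_t|\F_{t-1})$ is in general a nonzero function of $\eta_t$, a defect of GARMA models discussed by \cite{Zheng2015}. This function is fed back through a non-summable filter, so it is not clear that the process inherits the memory of the filter.

In autoregressive form, \eqref{barfima} has weights of order $k^{-1-d}$ that sum to one. For $d<1/2$ this is outside the general theory of chains with infinite memory. The results of \cite{Doukhan2008} need a contraction. Those of \cite{Truquet2020} for categorical series need summable variations, which here means $d>1$. The uniqueness theorem of \cite{Johansson2003} and the mixing rates of \cite{Gallesco2020} need square summable variations, that is, $d>1/2$. The Gaussian concentration bounds of \cite{Chazottes2020} need either a contraction or summable variations. Such conditions cannot simply be dropped. Uniqueness can fail just beyond square summability \citep{Berger2018}, and it can fail for monotone binary autoregressions \citep{Hulse2006}. We know of no earlier covariance bound for general nonlinear models of this kind with $d<1/2$ and arbitrary strength of feedback.

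In this work we obtain such a bound for all intercepts outside a small set. We assume a smooth, stochastically monotone conditional law, bounded monotone feedback, and nonincreasing weights that are $O(k^{-1-d})$. The main result, Theorem \ref{main}, is a dichotomy. Either the influence of an observation on the future is $O(k^{-1-d})$ at lag $k$, uniformly over the past, or the stationary mean fails to be H\"older continuous of any order above $1-2d$ at the given intercept. The second case occurs only on a closed set of dimension at most $1-2d$. In the first case the series has short memory, and the bound on its autocovariances improves as $d$ grows.

For Ising ferromagnets, summable covariances follow from a finite derivative of the magnetization, because the two quantities are linked by an identity \citep[see][]{Newman1980}. No such identity is available here. Its place is taken by the following observation. When the weights are nonincreasing, the whole past at a ladder time of the partial sums can be compared with a constant past. This places the process between two sequences of independent blocks, and an induction over scales shows that the two bounds are close. The other ingredients are classical: ladder times and Lundberg's inequality \citep{Feller1971}, the extremal solutions of attractive chains \citep{Hulse1991,Gallo2014}, and a finite-size criterion in the spirit of \cite{Simon1980}.

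\section{The model}\label{s:model}

Let $\{Q_x\}_{x\in\R}$ be probability measures on $\R$, let $G$ be a real function and let $h\in\R$. We consider
\begin{equation}\label{model}
y_t\,|\,\F_{t-1}\sim Q_{\eta_t},\qquad \eta_t=h+\sum_{k\ge1}a_kX_{t-k},\qquad X_t=G(y_t).
\end{equation}
A stationary solution is a strictly stationary process $\{y_t\}_{t\in\mathbb Z}$ satisfying \eqref{model}.

\subsubsection*{Assumptions}
\begin{enumerate}[(A)]
\item $Q_x$ is stochastically nondecreasing in $x$, and $G$ is nondecreasing with values in $[0,1]$.
\item The measures $Q_x$ are equivalent. For each compact interval there are $R>1$ and $L<\infty$ such that, for $x,x'$ in that interval,
\[\int\big(dQ_{x'}/dQ_x\big)^{R/(R-1)}\,dQ_x\le e^{L(x-x')^2}.\]
\item $a_1\ge a_2\ge\dots\ge0$, and $a_k=O(k^{-1-d})$ for some $d\in(0,1/2)$.
\end{enumerate}

There is no restriction on the size of $\sum a_k$. Any bounded nondecreasing $G$ is reduced to (A) by shifting $h$ and scaling the weights, and we do this without comment.

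The conditions on $Q_x$ hold for exponential families with densities $\exp\{\vartheta T(y)-\Psi(\vartheta)\}$, when $T$ is nondecreasing and $\vartheta=\vartheta(x)$ is a nondecreasing $\mathcal C^1$ map into the interior of the natural parameter space. Indeed, the likelihood ratio is monotone. With $s=R/(R-1)$, the logarithm of the integral in (B) is $\Psi(s\vartheta'+(1-s)\vartheta)-s\Psi(\vartheta')-(1-s)\Psi(\vartheta)$, and Taylor's formula bounds it when $R$ is large. This covers Bernoulli, binomial and beta responses. In the beta case $T(y)=\log\{y/(1-y)\}$ and $\vartheta(x)=\nu g^{-1}(x)$.

We now relate \eqref{barfima} to \eqref{model}. The variable $g(y_t)$ is unbounded, and for the logit link its conditional mean grows exponentially in $|\eta_t|$. We therefore keep the lagged responses away from the boundary, as \cite{Zeger1988} do, using a linear rescaling like that of \cite{Smithson2006}. Throughout \eqref{barfima} we replace $g(y_t)$ by
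\begin{equation}\label{squeeze}
X_t=g(\xi_0+\xi_1y_t),\qquad \xi_0,\xi_1>0,\quad \xi_0+\xi_1<1.
\end{equation}
The number $1-\xi_1$ may be arbitrarily small. Suppose that $\phi(z)=1-\sum\phi_jz^j$ and $\theta(z)$ have no zeros in the closed unit disk, and define the weights by
\begin{equation}\label{weights}
1-\sum_{k\ge1}a_kz^k=(1-z)^d\,\phi(z)/\theta(z).
\end{equation}
Then $\sum a_k=1$, and $k^{1+d}a_k$ has a positive limit.

Start the recursion at time $1$, with $r_t=0$ and $X_t=u:=\alpha/\phi(1)$ for $t\le0$. It says that $\phi$ applied to $X_t-u$ equals $\sum_{k\ge0}c_kr_{t-k}$. Inverting the power series gives $\eta_t=X_t-r_t=\sum_{k\ge1}a_kX_{t-k}$. So the rescaled $\beta$ARFIMA model is \eqref{model} with $h=0$, and $\alpha$ only fixes the initial condition.

The difference $a_k-a_{k+1}$ is the coefficient of $z^{k+1}$ in $(1-z)^{1+d}\phi(z)/\theta(z)$. From the second power on, the coefficients of $(1-z)^{1+d}$ are positive and of order $k^{-2-d}$. Hence (C) holds for order $(0,d,0)$, and for any order when the ARMA coefficients are small enough.

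\section{Comparison of solutions and ladder times}

Assumptions (A)--(C) are in force in this section and the next. Let $F(x,\cdot)$ be the quantile function of $Q_x$, and let the $U_t$ be independent uniform variables. An \emph{offset} is a real sequence $b=(b_t)_{t\ge1}$. We write $P^b$ and $\E^b$ for the law and expectation of the process
\[y_t=F(\eta_t,U_t),\qquad \eta_t=b_t+\sum_{s=1}^{t-1}a_{t-s}X_s,\qquad t\ge1.\]
By (A), increasing the offset increases every $\eta_t$, $y_t$ and $X_t$. Given the process up to a stopping time $s$, its continuation has the offset
\[b^{(s)}_t=b_{s+t}+\sum_{i=1}^sa_{s+t-i}X_i.\]
Put $A_t=\sum_{k\ge t}a_k=O(t^{-d})$, $A=(A_t)_{t\ge1}$ and $S_n=X_1+\dots+X_n$. A constant past $u$ gives the offset $h+uA$. Every past with values in $[0,1]$ gives an offset in
\[\B(h)=\{b:\ h\le b\le h+A\},\]
and this set is stable under $b\mapsto b^{(s)}$. We write $\|z\|_n^2=\sum_{t\le n}z_t^2$ and $\|z\|=\lim_n\|z\|_n$.

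It suffices to treat $h$ in a fixed bounded interval. All offsets below then lie in a fixed bounded interval, so one pair $(R,L)$ serves throughout. The letters $C,c$ denote positive constants that may change from line to line. The reflection $(y,\eta,X)\mapsto(-y,-\eta,1-X)$ preserves the assumptions, so every upper bound below has a matching lower bound.

\begin{lemma}\label{change}
Let $Z$ be a function of $y_1,\dots,y_n$. Then
\begin{align}
\E^{b'}|Z|&\le e^{L\|b'-b\|_n^2}\big(\E^b|Z|^R\big)^{1/R},\label{holder}\\
\big|\E^{b'}Z-\E^bZ\big|&\le C\|b'-b\|_n\big(\E^bZ^2+\E^{b'}Z^2\big)^{1/2}.\label{hell}
\end{align}
If $Z$ is nonnegative and nondecreasing, $b'-b$ may be replaced by $(b'-b)_+$ in \eqref{holder}.
\end{lemma}

\begin{proof}
Along any path the two predictors differ by $b_t'-b_t$. By (B) and successive conditioning, the likelihood ratio $\Lambda$ satisfies $\E^b\Lambda^{R/(R-1)}\le e^{L\|b'-b\|_n^2}$. H\"older's inequality gives \eqref{holder}. For the last claim, first increase $b'$ to $b+(b'-b)_+$. The Hellinger distance is bounded by the relative entropy, so Jensen's inequality gives
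\[\E^b(\sqrt\Lambda-1)^2\le\E^b\Lambda\log\Lambda\le(R-1)L\|b'-b\|_n^2.\]
Now \eqref{hell} follows from the Cauchy--Schwarz inequality applied to $Z(\sqrt\Lambda+1)(\sqrt\Lambda-1)$.
\end{proof}

The next lemma is the usual starting point for attractive systems.

\begin{lemma}\label{extremal}
As $t\to\infty$, $\E^{h+A}X_t$ decreases to a limit $m_+(h)$ and $\E^hX_t$ increases to a limit $m_-(h)$. Both limits are nondecreasing in $h$. They are the means of $X_0$ in two stationary ergodic solutions that are functions of $\{U_t\}$. If $m_+(h)=m_-(h)$, the stationary solution is unique and is the limit in law from every past. Finally,
\begin{equation}\label{order}
m_+(h)\le m_-(h')\qquad\text{for }h<h'.
\end{equation}
\end{lemma}

\begin{proof}
Start at time $-n$ with all earlier $X_s$ equal to $1$. Then $\eta_t$ decreases in $n$ to a limit $\eta_t^+$, which is independent of $U_t$. The functions $F(\cdot,U_t)$ and $G(F(\cdot,U_t))$ are monotone, and their laws are continuous in total variation by \eqref{hell}. So they are almost surely continuous at any fixed point, and the limit is a stationary ergodic solution. The past $0$ gives $\eta_t^-$ in the same way.

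A process started at $-n$ from any past lies between these two approximations. If $m_+(h)=m_-(h)$, then $X^+=X^-$ and hence $\eta^+=\eta^-$. This proves uniqueness and convergence.

Let $h<h'$ and $u>m_-(h')$. The process with offset $h'$ lies below the ergodic solution with mean $m_-(h')$, so $P^{h'}(S_n>nu)\to0$. The sequence $(h+A-h')_+$ has finite support, so Lemma \ref{change} gives $P^{h+A}(S_n>nu)\to0$. Hence $m_+(h)\le u$.
\end{proof}

Call $s\ge0$ a \emph{low time for $u$} if $S_s-su\le S_k-ku$ for all $0\le k\le s$. Call it a \emph{high time} if the reverse inequalities hold. At a low time the sums $\sum_{j=0}^{k-1}(X_{s-j}-u)$ are nonpositive for $k\le s$. Since the weights are nonincreasing, summation by parts gives $\sum_{j=0}^{s-1}a_{t+j}(X_{s-j}-u)\le0$. Therefore
\begin{equation}\label{ladder}
b_t^{(s)}\le b_{s+t}+u(A_t-A_{s+t})\qquad\text{for all }t\ge1.
\end{equation}
The reverse inequality holds at a high time. In particular, if $b=h+uA$, then $b^{(s)}\le b$ at low times and $b^{(s)}\ge b$ at high times.

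For $\lambda>0$ define
\[M_+(h,\lambda)=\lim_n\frac{\log\E^{h+A}e^{\lambda S_n}}{n\lambda},\qquad M_-(h,\lambda)=-\lim_n\frac{\log\E^{h}e^{-\lambda S_n}}{n\lambda}.\]
The first limit exists and is an infimum, by subadditivity, since $h+A$ is the largest element of $\B(h)$. It follows that $\limsup_{\lambda\downarrow0}M_+(h,\lambda)\le m_+(h)$. The reflected statement holds for $M_-$.

\begin{lemma}\label{lundberg}
If $u>M_+(h,\lambda)$, then for all $x\ge0$,
\[P^{h+uA}(S_n-nu>x\text{ for some }n)\le e^{-\lambda x}.\]
\end{lemma}

\begin{proof}
Call this probability $f(x)$. It vanishes if $u\ge1$, so let $u<1$. The first passage above $x$ is a high time, and therefore $f(x+x')\ge f(x)f(x')$. Hence
\[f(x)^j\le f(jx)\le e^{-\lambda jx}\sum_n\E^{h+A}e^{\lambda(S_n-nu)}.\]
The series converges. Take $j$-th roots and let $j\to\infty$.
\end{proof}

\begin{lemma}\label{restart}
Let $b=h+uA$, and let $\tau\ge1$ be a stopping time with $\E^b\tau<\infty$.
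\begin{enumerate}[(a)]
\item If $u\le1$ and $\tau$ is a high time for $u$, then $\E^bS_\tau\le m_+(h)\,\E^b\tau$.
\item If $\tau$ is a low time for $u$, $\E^be^{\lambda(S_\tau-v\tau)}\le1$ and $\E^b\max_{k\le\tau}e^{\lambda(S_k-vk)}<\infty$ for some $v\in\R$ and $\lambda>0$, then $M_+(h,\lambda/R)\le v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the process up to $\tau$, start it again with offset $b$ using the remaining $U_t$, and repeat. The result $\hat X$ consists of independent identically distributed blocks. In case (b) every restart time is a low time of $\hat X$. By \eqref{ladder} and induction over the blocks, $X_t\le\hat X_t$ for all $t$. In case (a) the same argument gives $X_t\ge\hat X_t$.

For (a), we have $\hat S_n/n\to\E^bS_\tau/\E^b\tau$ almost surely, while $\E\hat S_n/n\le\E^{h+A}S_n/n\to m_+(h)$.

For (b), $\hat S_n$ is the sum of $i-1$ complete blocks and part of the next one, for some $i\le n$. Summing over $i$ gives $\E^be^{\lambda(S_n-nv)}\le Cn$. Apply \eqref{holder} with $b'=h+A$ and $Z=e^{\lambda S_n/R}$, and note that $\|A\|_n^2=o(n)$.
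\end{proof}

\section{Asymptotic theory}

Write $a=(a_t)_{t\ge1}$. The effect of changing $X_0$ from $0$ to $1$ is measured by
\[\rho_0(b)=1,\qquad\rho_t(b)=\E^{b+a}X_t-\E^bX_t,\qquad\bar\rho_t=\sup_b\rho_t(b),\]
where the supremum is over all $b$ with $b,\,b+a\in\B(h)$. We call $h$ \emph{regular} if $\bar\rho_t=O(t^{-1-d})$, and \emph{critical} otherwise.

\begin{theorem}\label{main}
Under assumptions (A)--(C), the following are equivalent for each $h\in\R$.
\begin{enumerate}[(i)]
\item $h$ is regular.
\item For some $\zeta>1-2d$, $\ m_+(h+\delta)-m_-(h-\delta)=O(\delta^\zeta)$ as $\delta\downarrow0$.
\item There are a stationary solution and $H<1/2+d$ such that $\|S_n-\E S_n\|_{L^p}=O(n^H)$ for every finite $p$.
\end{enumerate}
The set of critical intercepts is closed and has Hausdorff dimension at most $1-2d$.
\end{theorem}

\begin{theorem}\label{short}
Assume (A)--(C) and let $h$ be regular. Then the stationary solution is unique and ergodic, and it is the limit in law from every past. It satisfies $\E e^{\lambda(S_n-\E S_n)}\le e^{Cn\lambda^2}$ for all $n$ and all real $\lambda$. If $\int\varphi^2dQ_x$ is bounded for $x\in[h,h+A_1]$, then
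\[\cov\big(\varphi(y_0),\varphi(y_k)\big)=O(k^{-1-d}).\]
Moreover, $n^{-1/2}\sum_{t\le ns}\{\varphi(y_t)-\E\varphi(y_0)\}$, $0\le s\le1$, converges weakly to a Brownian motion with variance $\sum_{k\in\mathbb Z}\cov(\varphi(y_0),\varphi(y_k))$.
\end{theorem}

We first reduce regularity to a condition at a single scale and prove Theorem \ref{short}, which contains (i)$\Rightarrow$(iii). The implication (ii)$\Rightarrow$(i) takes two further subsections. The last subsection proves (iii)$\Rightarrow$(ii) and the dimension bound.

\subsection{A finite-size criterion}

Put $\chi_N(h)=\sup_b\sum_{t=0}^N\rho_t(b)$, with $b$ ranging over the same set as before. Let $X\le X'$ be the processes with offsets $b$ and $b'=b+a$, driven by the same $U_t$, and set $X_0'-X_0=1$. Then $\rho_t(b)=\E(X_t'-X_t)$ and
\begin{equation}\label{debt}
b'^{(n)}_t-b^{(n)}_t=\sum_{i=0}^na_{n+t-i}(X_i'-X_i).
\end{equation}

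\begin{lemma}\label{criterion}
For any $b\le b'$ in $\B(h)$,
\begin{equation}\label{lip}
\E^{b'}X_t-\E^bX_t\le C\sum_{s=1}^t\bar\rho_{t-s}\,(b_s'-b_s).
\end{equation}
There is $c_*>0$ such that $h$ is regular if and only if $\chi_N(h)<c_*N^d$ for some $N$. The regular intercepts form an open set.
\end{lemma}

\begin{proof}
For \eqref{lip} we may suppose that $b$ and $b'$ differ only at one coordinate $s\le t$. Given $\F_{s-1}$, the conditional mean $\E(X_t|\F_s)$ is the same function of $X_s$ under both laws. Its oscillation is at most $\bar\rho_{t-s}$. Apply \eqref{hell} to the single observation $y_s$.

If $h$ is regular, $\chi_N(h)$ is bounded and the criterion holds. Conversely, suppose it holds for some $N$. For $1\le n\le N<t$, conditioning at time $n$ and using \eqref{debt} and \eqref{lip} gives
\[\rho_t(b)\le C\sum_{s=n+1}^t\bar\rho_{t-s}\sum_{i=0}^n\rho_i(b)a_{s-i}.\]
Average over $n$. This yields $\rho_t(b)\le\sum_{s=2}^t\pi_s(b)\bar\rho_{t-s}$, where $0\le\pi_s(b)\le C_Ns^{-1-d}$ and
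\[\sum_s\pi_s(b)\le\frac CN\,\chi_N(h)\sum_{k=1}^{N+1}A_k\le CN^{-d}\chi_N(h)\le\frac18\]
for a suitable $c_*$.

We show by induction that $\bar\rho_t\le f_t:=\min\{1,(t_0/t)^{1+d}\}$ when $t_0\ge N$ is large. This is clear for $t\le t_0$. For $t>t_0$, the terms with $s\le t/2$ contribute at most $2^{1+d}f_t/8\le f_t/2$. The others contribute at most $C_Nt^{-1-d}\sum_if_i\le C_Nt_0^{-d}f_t\le f_t/2$. So $h$ is regular.

By \eqref{hell}, $\chi_N$ is continuous in $h$. Hence the criterion defines an open set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{short}]
By \eqref{lip}, $\E^{h+A}X_t-\E^hX_t\to0$. Lemma \ref{extremal} gives the first assertion.

Let $\G_v=\sigma(U_s:s\le v)$ and $\mathcal P_v=\E(\cdot|\G_v)-\E(\cdot|\G_{v-1})$. Given $\G_{v-1}$, the variable $\E(X_t|\G_v)$ is a function of $X_v$ with oscillation at most $\bar\rho_{t-v}$. The squared conditional ranges of the martingale differences $\mathcal P_vS_n$ therefore sum to at most $n(\sum_t\bar\rho_t)^2$. The Azuma--Hoeffding inequality gives the exponential bound.

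By \eqref{hell}, $x\mapsto\int\varphi\,dQ_x$ is Lipschitz on $[h,h+A_1]$. Since $\eta_t$ is nondecreasing in $X_v$, for $j=t-v\ge1$ we obtain
\[|\mathcal P_v\varphi(y_t)|\le C\sum_{k=1}^ja_k\bar\rho_{j-k}\le Cj^{-1-d}.\]
The covariance bound follows from
\begin{equation}\label{covar}
\cov\big(\varphi(y_0),\varphi(y_k)\big)=\sum_{v\le0}\E\big[\mathcal P_v\varphi(y_0)\,\mathcal P_v\varphi(y_k)\big].
\end{equation}
Finally, a centered, square integrable, causal function $Y_t$ of an independent identically distributed sequence satisfies the stated invariance principle whenever $\sum_{t\ge0}\|\mathcal P_0Y_t\|_{L^2}<\infty$ \citep{Hannan1979,Wu2005}. This condition has just been verified.
\end{proof}

\subsection{From the stationary mean to large deviations}

Assume (ii). Then $m_+(h)=m_-(h)=:m$. The next proposition is the main step. It says that a deviation of size $\eps$ in the empirical mean has a rate of at least about $\eps^{2+\kappa}$, for any $\kappa>0$.

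\begin{proposition}\label{scales}
Assume (ii). Fix $\kappa\in(0,1)$ and $\zeta'$ with $1-2d<\zeta'<\min\{\zeta,1\}$. There are $K>1$ and $\eps_*,\lambda_*>0$ such that, with
\[\eps_j=\eps_*K^{-j},\qquad\delta_j=\eps_j^{1/\zeta'},\qquad\lambda_j=\lambda_*K^{-(1+\kappa)j},\]
we have for all $j\ge0$
\begin{equation}\label{Ij}
M_+(h+\delta_j,\lambda_j)<m+\eps_j,\qquad M_-(h-\delta_j,\lambda_j)>m-\eps_j.
\end{equation}
\end{proposition}

\begin{proof}
In this proof the constants $C,c$ do not depend on $K$, $\eps_*$, $\lambda_*$ or $j$. We first fix $K\ge3$ as large as is needed below. Next we choose $\eps_*\le1/2$ so small that, for all $j$,
\begin{equation}\label{small}
m_+(h+2\delta_j)-m_-(h-2\delta_j)\le\eps_j/16,\qquad\|(4\eps_jA-\delta_{j+2})_+\|\le K^{-2}.
\end{equation}
The first inequality can be arranged because $\zeta'<\zeta$. In the second, the sequence has at most $C(\eps_j/\delta_{j+2})^{1/d}$ nonzero terms. Its squared norm is therefore at most $C(\eps_j\delta_{j+2}^{2d-1})^{1/d}$, which is small because $\zeta'>1-2d$. Finally we choose $\lambda_*\le1$ so small that \eqref{Ij} holds for $j=0$ and $j=1$.

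We show that \eqref{Ij} at two consecutive indices implies it at the next one. Relabel the three indices as $0,1,2$. By reflection it suffices to bound $M_+$. Put $n_i=1/(\lambda_i\eps_i)\ge1$ and $N=\lceil n_1\rceil$, so that $K^2\le N/n_0\le2K^3$.

\emph{Step 1: fluctuations.} Call an offset \emph{admissible} if $|b-h-mA|\le2\delta_2+2\eps_0A$. For $i=0,1$ we have $\delta_i\ge3\delta_2$. So an admissible offset exceeds $h+\delta_i+(m+\eps_i)A$ by at most $(2\eps_0A-\delta_2)_+$. Put
\[D_i=\sup_{n\ge0}\big(|S_n-nm|-n\eps_i\big).\]
Lemmas \ref{change} and \ref{lundberg}, their reflections and \eqref{small} give
\begin{equation}\label{Di}
P^b(D_i>x)\le Ce^{-\lambda_ix/R},\qquad i=0,1,
\end{equation}
for all admissible $b$. In particular $\E^b(S_N-Nm)^2\le C/\lambda_1^2$.

\emph{Step 2: waiting for a ladder time.} Consider the admissible offsets
\[b^+=h+\delta_2+(m+2\eps_0)A,\qquad b^-=h+2\delta_2+(m-2\eps_0)A.\]
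Under $P^{b^+}$, let $\tau$ be the first low time for $u=m+2\eps_0$ that is at least $N$. Suppose that $\tau>N+\ell$ for an integer $\ell\ge1$. Then the last low time $s<N$ satisfies $S_{s+\ell}-S_s>\ell u$.

Divide $[0,N)$ into at most $3K^3$ intervals of length at most $n_0$. At the first low time of any such interval, the offset is at most $b^+$. The event
\[\{S_{i+\ell}-S_i>\ell u\ \text{ for some }0\le i\le n_0\}\]
is increasing, and it implies $2D_0>\eps_0(\ell-2n_0)$. A union bound over the intervals and \eqref{Di} give $P^{b^+}(\tau>N+\ell)\le CK^3e^{-\ell/(2Rn_0)}$. Thus $V=\eps_0(\tau-N)$ has tail at most $\min\{1,CK^3e^{-\lambda_0x/(2R)}\}$. Since $\lambda_1=K^{-1-\kappa}\lambda_0$, for large $K$ we obtain
\begin{equation}\label{V}
\E^{b^+}V\le C\log K/\lambda_0,\qquad P^{b^+}(V>x)\le Ce^{-\lambda_1x}.
\end{equation}
The same bounds hold under $P^{b^-}$ for $V'=\eps_0(\tau'-N)$, where $\tau'$ is the first high time for $m-2\eps_0$ that is at least $N$. In particular $\E^{b^-}\tau'\le2N$ for large $K$.

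\emph{Step 3: the mean of a block.} Because $\tau'$ is a high time, $S_N-Nm\le S_{\tau'}-\tau'm+2V'$. Lemma \ref{restart}(a) at the intercept $h+2\delta_2$, together with \eqref{small} and \eqref{V}, yields
\[\E^{b^-}(S_N-Nm)\le N\eps_2/8+C\log K/\lambda_0.\]
The offset $\min\{b^+,b^-\}$ is admissible and lies below $b^-$. It differs from $b^+$ by $(4\eps_0A-\delta_2)_+$. By \eqref{hell}, \eqref{small} and Step 1,
\[\E^{b^+}(S_N-Nm)\le N\eps_2/8+C\big(K^{-1-\kappa}\log K+K^{-2}\big)/\lambda_1.\]

\emph{Step 4: conclusion.} Let $v=m+\eps_2/2$. Because $\tau$ is a low time,
\[S_\tau-\tau v\le Z:=S_N-Nv+2V.\]
We have $N\eps_2\ge1/(K\lambda_1)$. So Step 3 and \eqref{V} give $\E^{b^+}Z\le-1/(4K\lambda_1)$ for large $K$. Both $|Z|$ and $\max_{k\le\tau}(S_k-kv)$ are at most $4/\lambda_1+D_1+2V$. By \eqref{Di} and \eqref{V}, this variable has an exponential moment of order $c\lambda_1$ bounded by $C$. Using $e^z\le1+z+z^2e^{|z|}$ and $\lambda=R\lambda_2=RK^{-1-\kappa}\lambda_1$, we get
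\[\E^{b^+}e^{\lambda Z}\le1-\tfrac14RK^{-2-\kappa}+CR^2K^{-2-2\kappa}\le1\]
for large $K$. Lemma \ref{restart}(b) now gives $M_+(h+\delta_2,\lambda_2)\le v<m+\eps_2$.
\end{proof}

\subsection{From large deviations to regularity}

\begin{proof}[Proof of (ii)$\Rightarrow$(i)]
Apply Proposition \ref{scales} with $\kappa=d/2$. Write $\eps,\delta,\lambda$ for $\eps_j,\delta_j,\lambda_j$ with $j$ large, so that $\lambda$ is a fixed multiple of $\eps^{1+d/2}$. Fix $B>1/(d\zeta')$ and put
\[T=\lceil\eps^{-2}\rceil,\quad x=T^{(1+d)/2},\quad s_0=\lceil\eps^{-B}\rceil,\quad t_1=\lceil\eps^{-B-4}\rceil,\quad N=\lceil t_1^{2/d}\rceil.\]
For large $j$ we have $A_{s_0}\le\delta$ and $2\eps T\le x/2$. We first prove that
\begin{equation}\label{bad}
\omega:=\sup_{b\in\B(h)}\ \max_{t_1\le t\le N}P^b\big(|S_{t+T}-S_t-Tm|>x\big)\le CN\exp\big(-c\,\eps^{-d/2}\big).
\end{equation}
By reflection it is enough to treat upward deviations. Let $u=m+2\eps$ and $W_n=S_n-nu$, and let $s$ be the last low time for $u$ in $[0,t]$. An upward deviation implies $W_{t+T}-W_s>x/2$.

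At any fixed low time $s\ge s_0$, \eqref{ladder} gives $b^{(s)}\le h+\delta+uA$. By Lemma \ref{lundberg}, the case $s\ge s_0$ has probability at most $Ne^{-\lambda x/2}$, and $\lambda x\ge c\,\eps^{-d/2}$.

If $s<s_0$, then $W_t\ge W_s>-2s_0$, so $S_t-t(m+\eps)>\eps t-2s_0$. The offset $b$ exceeds $h+\delta+(m+\eps)A$ only before time $s_0$. By Lemmas \ref{change} and \ref{lundberg}, this case has probability at most
\[\exp\{Cs_0-\lambda(\eps t_1-2s_0)/R\}\le e^{-1/\eps}.\]
This proves \eqref{bad}.

Now fix $b$ with $b,\,b+a\in\B(h)$, write $\rho_i=\rho_i(b)$, and use the coupling in \eqref{debt}. Put $w_k=(a_k^2+\dots+a_{k+T-1}^2)^{1/2}$. By (C),
\[\sum_kw_k\le C\sum_k\min\{k^{-1/2-d},\,T^{1/2}k^{-1-d}\}\le CT^{1/2-d}.\]
By \eqref{debt}, $\|b'^{(t)}-b^{(t)}\|_T$ is at most $\sum_{i=0}^t(X_i'-X_i)w_{t+1-i}$. It is also at most $CT^{1/2}$.

Condition at time $t\in[t_1,N]$ and apply \eqref{hell} to the sum of the next $T$ values minus $Tm$. For each of the two processes, the conditional second moment of this variable is at most $x^2$ plus $T^2$ times the conditional probability of the event in \eqref{bad}. Taking expectations gives
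\[\sum_{i=1}^T\rho_{t+i}\le Cx\sum_{i=0}^t\rho_iw_{t+1-i}+CT^{3/2}\omega^{1/2}.\]
Sum over $t_1\le t\le N$. Each $\rho_k$ with $t_1+T\le k\le N$ appears $T$ times on the left. With $\Sigma=\sum_{k=0}^N\rho_k$, we find
\[T(\Sigma-t_1-T)\le CT^{1-d/2}\,\Sigma+CNT^{3/2}\omega^{1/2}.\]
For large $j$ the first term on the right is at most $T\Sigma/2$, and the second is at most $1$ by \eqref{bad}. Hence $\chi_N(h)\le5t_1$, whereas $N^d\ge t_1^2$. Lemma \ref{criterion} shows that $h$ is regular.
\end{proof}

\subsection{The critical set}

\begin{proof}[Proof of (iii)$\Rightarrow$(ii)]
Let $m$ be the mean of $X_0$ in the given solution. We may suppose that $H\ge1/2$. Fix $H'\in(H,1/2+d)$ and an integer $B\ge1/d$. In this proof put
\[N_j=2^j,\qquad\eps_j=N_j^{H'-1},\qquad\delta_j=N_j^{-1/2},\qquad b^j=h+2\delta_j+(m+2\eps_j)A.\]
Let $\beta_t=h+\sum_{k\ge t}a_kX_{t-k}$ be the offset produced by the stationary past. Summation by parts and (iii) give
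\[\|\beta_t-h-mA_t\|_{L^2}\le C\sum_{k\ge1}(a_{t+k-1}-a_{t+k})k^H\le Ct^{H-1-d}.\]
This bound is square summable in $t$. Also $\|b^j-h-mA\|_{N_j}\le C$. So $\|\beta-b^j\|_{N_j}\le C$ with probability at least $1/2$, uniformly in $j$. Apply \eqref{holder} on this event, and then Markov's inequality with a large $p$ in (iii). This gives
\begin{equation}\label{round}
P^{b^j}\big(S_{N_j}>N_j(m+\eps_j)\big)\le CN_j^{-B-3}.
\end{equation}

Fix a large $J$ and consider the process with offset $h+\delta_J+A$. All its later offsets lie in $\B(h+\delta_J)$. A \emph{$j$-round} starts at a stopping time and succeeds as soon as the average of the $X_t$ observed since its start is at most $m+\eps_j$. It fails if this has not happened after $N_j$ steps. If a round starts with an offset at most $b^j$, it fails with probability at most \eqref{round}. If it succeeds, then by \eqref{ladder} it ends with an offset that is again at most $b^j$.

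\emph{Stage $j$} consists of $N_j^B$ consecutive $j$-rounds and stops at the first failure. A successful stage ends at a low time for $m+\eps_j$, measured from the start of the stage. Whatever its initial offset in $\B(h+\delta_J)$, \eqref{ladder} bounds its final offset by
\[h+\delta_J+A_{N_j^B}+(m+\eps_j)A\le b^{j+1},\]
provided that $j<J$ and $j$ is large. We used $A_{N_j^B}\le C/N_j$ and $\eps_j\le2\eps_{j+1}$.

Choose a large $j_0$, independent of $J$, for which the bounds $CN_j^{-3}$ on the failure probabilities of the stages $j\ge j_0$ sum to at most $1/2$. The success of stage $j_0$ depends on a fixed number of observations and has probability at least $1/2$ under $P^{b^{j_0}}$. By \eqref{holder}, it has probability at least $c$ under every offset in $\B(h+\delta_J)$. So an attempt to run stages $j_0,\dots,J-1$ in turn succeeds with probability at least $c/2$. It takes at most $N_J^{B+1}$ steps. Repeating attempts, we reach an offset at most $b^J$ at a stopping time $\sigma$ with $\E\sigma\le CN_J^{B+1}$.

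Let $n=N_J^{B+2}$. With probability at least $1-C/N_J$, the $n$ consecutive $J$-rounds after $\sigma$ all succeed. In that case $S_n\le\sigma+n(m+\eps_J)+N_J$. Hence
\[m_+(h+\delta_J)\le\E^{h+\delta_J+A}S_n/n\le m+\eps_J+C/N_J\le m+C\delta_J^{\,2-2H'}.\]
By reflection and monotonicity, (ii) holds with $\zeta=2-2H'>1-2d$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
The exponential bound of Theorem \ref{short} shows that (i) implies (iii) with $H=1/2$. So the three statements are equivalent. The critical set is closed by Lemma \ref{criterion}.

Let $f$ be bounded and nondecreasing on an interval. The set of $x$ at which $f(x+\delta)-f(x-\delta)$ is not $O(\delta^\zeta)$ has Hausdorff dimension at most $\zeta$. Indeed, by the Vitali covering lemma it is covered by the fivefold enlargements of disjoint intervals $[x_i-\delta_i,x_i+\delta_i]$, of arbitrarily small length, on which $f$ increases by at least $\delta_i^\zeta$. The sum $\sum\delta_i^\zeta$ is at most the total increase of $f$.

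By \eqref{order},
\[m_+(h+\delta)-m_-(h-\delta)\le m_+(h+2\delta)-m_+(h-2\delta).\]
So the critical set is contained in the set just described, for $f=m_+$ and every $\zeta>1-2d$.
\end{proof}

\begin{remark}
The bound $1-2d$ tends to zero as $d$ approaches $1/2$, the threshold in the uniqueness theorem of \cite{Johansson2003}. Theorem \ref{main} also shows that there is no intermediate behavior. If all $L^p$ norms of the centered partial sums are $O(n^H)$ for one $H<1/2+d$, then they are all $O(n^{1/2})$.
\end{remark}

\section{The $\beta$ARFIMA model and parameter estimation}

We return to beta responses with the feedback \eqref{squeeze} and the weights \eqref{weights}. The link $g$ is a $\mathcal C^1$ bijection from $(0,1)$ onto $\R$ with $g'>0$. The recursion \eqref{barfima} corresponds to the single intercept $h=0$, so in the next theorem it is $\xi_0$ that varies.

\begin{theorem}\label{beta}
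Let $0<d<1/2$. Suppose that $\phi$ and $\theta$ have no zeros in the closed unit disk and that the weights \eqref{weights} are nonincreasing. Fix $\nu>0$, $\xi_1\in(0,1)$ and $h\in\R$, for instance $h=0$. Then, for all $\xi_0\in(0,1-\xi_1)$ outside a set of Hausdorff dimension at most $1-2d$, the intercept $h$ is regular and the unique stationary solution satisfies
\[ck^{-1-d}\le\cov(y_0,y_k)\le Ck^{-1-d},\qquad k\ge1.\]
\end{theorem}

\begin{proof}
It suffices to let $\xi_0$ range over a compact subinterval. Use one affine normalization for all the corresponding functions $G_{\xi_0}$, and write $m_\pm(\xi_0,h)$ for the extremal means. There is $c>0$ with $G_{\xi_0+\delta}\ge G_{\xi_0}+c\delta$. Put $c'=cA_1$.

Let $X$ be the process with parameters $(\xi_0,h+c'\delta)$ started from the past $0$. Let $X'$ be the lower extremal solution with parameters $(\xi_0+\delta,h)$, driven by the same $U_t$. Induction over time gives $X_t+c\delta\le X_t'$. Hence $m_-(\xi_0,h+c'\delta)\le m_-(\xi_0+\delta,h)$ for every $h$.

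So $f=m_-(\cdot,h)$ is nondecreasing, and by \eqref{order},
\[m_+(\xi_0,h+c'\delta)-m_-(\xi_0,h-c'\delta)\le f(\xi_0+2\delta)-f(\xi_0-\delta).\]
The covering argument above shows that (ii) of Theorem \ref{main} holds outside a set of $\xi_0$ of dimension at most $1-2d$. Theorem \ref{short} then gives the upper bound.

For the lower bound, use \eqref{covar} with $\varphi(y)=y$. Each $\E(y_t|\G_v)$ is nondecreasing in $U_v$, so every term is nonnegative. For $k\ge1$ we have $\E(y_k|\G_0)=\E(g^{-1}(\eta_k)|\G_0)$. An increase in $X_0$ raises $\eta_k$ by at least $a_k$ times as much. Hence $\E(y_k|\G_0)-ca_kX_0$ is nondecreasing in $U_0$ for some $c>0$. The term $v=0$ is therefore at least $ca_k\E\,\cov(y_0,X_0|\G_{-1})$, and this expectation is positive.
\end{proof}

Short memory also makes the unobserved past harmless in estimation. Consider order $(0,d,0)$ with $\xi_0,\xi_1$ known. Let $\bs\gamma=(\nu,h,d)$ range over a compact set $\Omega\subset(0,\infty)\times\R\times(0,1/2)$, and let $\ell(y;x,\nu)$ be the beta log-density with mean $g^{-1}(x)$. We use the original scale \eqref{squeeze} for $X_t$ and replace the presample values by the sample mean $\bar X_n$. The estimator is
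\[\widehat{\bs\gamma}\in\underset{\bs\gamma\in\Omega}{\mathrm{argmax}}\sum_{t=1}^n\ell\big(y_t;\widehat\eta_t(\bs\gamma),\nu\big),\qquad\widehat\eta_t(\bs\gamma)=h+\sum_{k<t}a_k(d)X_{t-k}+A_t(d)\bar X_n.\]
Let $\eta_t(\bs\gamma)$ be the predictor based on the infinite past. Let $I$ be the covariance matrix of the gradient of $\ell(y_0;\eta_0(\bs\gamma),\nu)$ at the true value $\bs\gamma_0$.

\begin{theorem}\label{mle}
Suppose that $g^{-1}$ is of class $\mathcal C^3$, that $\bs\gamma_0=(\nu_0,h_0,d_0)$ is interior to $\Omega$, and that $h_0$ is regular for the model with parameters $(\nu_0,d_0)$. If the data come from the stationary solution, then $I$ is nonsingular, $\widehat{\bs\gamma}\to\bs\gamma_0$ almost surely, and
\[\sqrt n(\widehat{\bs\gamma}-\bs\gamma_0)\overset{d}{\longrightarrow}N_3(\bs0,I^{-1}).\]
\end{theorem}

\begin{proof}
On compact sets of $(x,\nu)$, the function $\ell$ and its derivatives up to order three are bounded by $C(1+|\log y|+|\log(1-y)|)$. This bound has finite moments of all orders. We also have $|\partial_d^ja_k(d)|\le Ck^{-1-d}\log^j(k+1)$ for $j\le2$. So $\eta_t(\bs\gamma)$ and its first two derivatives are bounded. They differ from those of $\widehat\eta_t(\bs\gamma)$ by $o(1)$ as $t\to\infty$, uniformly in $\bs\gamma$ and $n$. By the uniform ergodic theorem, the normalized log-likelihood and its Hessian converge almost surely, uniformly on $\Omega$, to their stationary expectations.

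Each $X_t$ is nondegenerate given its past. Hence $\sum_ke_kX_{-k}$, with summable $e_k$, is constant only if all the $e_k$ vanish. Since $a_1(d)=d$, this shows that $\bs\gamma_0$ is the unique maximizer of the limit, which proves consistency. It also shows that $I$ is nonsingular, because the beta information matrix in $(x,\nu)$ is positive definite.

The infinite-past score at $\bs\gamma_0$ is a stationary ergodic martingale difference sequence. It satisfies the central limit theorem with covariance $I$, and the expected Hessian is $-I$. It remains to compare this score with the feasible one. With $m=\E X_0$,
\[\eta_t-\widehat\eta_t=\sum_{k\ge t}a_k(X_{t-k}-m)-A_t(\bar X_n-m).\]
By Theorem \ref{short}, $X_t$ has a bounded spectral density. So this difference and its derivative in $d$ have $L^2$ norm at most
\[C\log(t+1)\big(t^{-1/2-d_0}+t^{-d_0}n^{-1/2}\big).\]
By the Cauchy--Schwarz inequality, the two total scores differ in $L^1$ by $O(n^{1/2-d_0}\log n)=o(\sqrt n)$. A Taylor expansion of the feasible score completes the proof.
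\end{proof}

\begin{remark}
In the setting of Theorem \ref{mle}, the Wald statistic for $\mathcal H_0:d=0$ tends to infinity in probability, although the autocovariances are summable. So rejection of $\mathcal H_0$ is not evidence of long-range dependence in this model. For comparison, \cite{Robinson2006} need $d>1/2$ for the central limit theorem in hyperbolic ARCH$(\infty)$ models when the presample is set to zero. Here the initialization by $\bar X_n$, together with short memory, removes the bias for every $d\in(0,1/2)$.
\end{remark}

\section{Conclusion and final remarks}

Under assumptions (A)--(C), fractional weights do not produce long memory except possibly on a closed set of intercepts of dimension at most $1-2d$. This holds however strong the feedback is. For the rescaled $\beta$ARFIMA model with nonincreasing weights and almost every $\xi_0$, the autocovariances have order $k^{-1-d}$. The parameter $d$ therefore acts in the opposite direction from the one it has in a linear ARFIMA process. For order $(0,d,0)$ and regular parameters it can still be estimated at the usual rate.

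We have not treated covariates, negative or non-monotone weights, or the unbounded feedback $g(y_t)$ of the original specification. The results do not decide whether one prescribed parameter, such as the symmetric choice $\xi_0=(1-\xi_1)/2$, is regular. Lemma \ref{criterion} reduces that question to an inequality involving finitely many time steps. Nor do we prove that critical intercepts exist for the weights \eqref{weights}, or that the bound $1-2d$ is attained.

\end{document}
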